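# Computational Complexity of Fuel-Optimal Rendezvous with Interior-Point Constraints in an Inverse-Square Field

Claude

*Autonomous unpublished manuscript*

**Conic optimization is used for rendezvous planning because it promises a global optimum after a polynomial amount of work. This paper determines how much of that promise survives the nonlinearity of gravity. Let $\rho$ bound the initial relative state and the velocity increment. Consider a target in a circular orbit, any fixed flight time, and arbitrarily many linear equality constraints at instants at least $\rho^{\delta}$ apart, where $0<\delta\le 1/2$ is fixed. The optimal cost can be computed to within $O(\rho^{2-\delta})$ in polynomial time, but computing it to within $\rho^{2+\delta}$ is NP-hard (in the weak sense). The order of the Clohessy–Wiltshire linearization error is thus a computational threshold. Without any complexity hypothesis, it is shown that a second-order cone or semidefinite relaxation that attains the latter accuracy for all small linear weightings of the way-point positions must have superpolynomial size. Conversely, consider the relaxed rendezvous problem with any target orbit and convex state constraints. Given an operating envelope and a trajectory with sufficient thrust margin, one convex subproblem gives a certified optimality gap $\Delta$. A number of subproblems polynomial in $\Delta/\varepsilon$ and in a speed parameter of the envelope reduces the gap to $\varepsilon$.**

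## I. Introduction

Rendezvous and proximity operations (RPOs) can be planned onboard only if the planning algorithm is known to return a good trajectory in a predictable time. Second-order cone programming (SOCP) has this property. Lossless convexification made it available for powered landing, where the dynamics can be put in linear form [1,2].

Lu and Liu [3] brought the approach to the RPO problem with inverse-square gravity, an approach corridor, plume inhibition, and interior-point constraints. They relaxed the thrust constraints and treated gravity by solving a sequence of SOCP problems, with the aim of reaching the optimum of the nonlinear problem rather than that of the Clohessy–Wiltshire (CW) model [4]. They observed fast convergence and left its proof open. Behind that question lies a more basic one: can *any* method give the nonlinear problem the guarantees that SOCP gives a linear one?

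Later work does not answer it. The convergence theory of sequential convex programming concerns points that satisfy first-order conditions [5–7]. Lossless convexification for nonlinear dynamics presupposes that the relaxed nonlinear problem is solved globally [8]. Global methods have been based on state grids [9], on complete search in function space [10], and on dynamic programming between interior points [11], but they do not say how much effort is necessary. The classical hardness results for motion planning draw their difficulty from obstacles [12]. In the RPO problem the state constraints are convex, the dimension is fixed, and the force field is one fixed analytic function that is nearly linear over the region of flight. No complexity lower bound appears to be known in this setting.

This paper shows that the answer is negative unless P = NP, and it locates the accuracy at which the difficulty begins. Section III treats a circular target orbit with linear equality constraints only. For maneuvers of size $\rho$ with constraint instants at least $\rho^\delta$ apart, an error $O(\rho^{2-\delta})$ in the optimal cost is attainable in polynomial time, whereas an error $\rho^{2+\delta}$ is NP-hard. Section IV gives an unconditional counterpart for conic relaxations that remain accurate under small linear changes of the objective. Section V proves a complementary upper bound for the general relaxed problem, under an envelope assumption and a thrust-margin assumption. The number of convex subproblems grows polynomially with the factor by which the linearization error is to be reduced. It does not depend on the number of interior points or on how the trajectory meets the state constraints.

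## II. Problem Formulation

In the dimensionless variables of [3], with $\boldsymbol\tau$ the thrust acceleration and $z$ the logarithm of the mass, the equations of motion are

$$\dot{\boldsymbol r}=\boldsymbol V,\qquad \dot{\boldsymbol V}=\boldsymbol g+\boldsymbol\tau,\qquad \dot z=-\sigma/v_{\rm ex},\qquad z(0)=0 \tag{1}$$

where $\boldsymbol g=-\boldsymbol r/\|\boldsymbol r\|^3$ unless otherwise stated. Let $\boldsymbol y=(\boldsymbol r,\boldsymbol V,z)$. For given $\boldsymbol y(0)$ and $t_f$, the *relaxed problem* is to minimize

$$J=\int_0^{t_f}\sigma\,dt \tag{2}$$

subject to

$$\|\boldsymbol\tau\|\le\sigma\le b(z),\qquad \boldsymbol 1_n^T(t)\boldsymbol\tau\le\sigma\cos\theta,\qquad \boldsymbol y(t)\in K(t) \tag{3}$$

The thrust limit $b(z)$ may be the exact limit $T_{\max}e^{-z}$, its tangent $T_{\max}(1-z)$, or the constant $T_{\max}$. In each case $b\ge T_{\max}$ along a trajectory. The plume constraint, with unit docking axis $\boldsymbol 1_n$, is imposed on a prescribed, possibly empty, time interval. The closed convex sets $K(t)$ express the corridor, speed, interior-point, and terminal conditions.

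The *original problem* has the additional requirement $\sigma=\|\boldsymbol\tau\|$. No equivalence of the two problems is assumed. The infimum of $J$ is denoted by $J^*$. The results of Secs. III and IV hold for both problems and all three thrust limits.

Suppose that the target is on a circular orbit, with its radius as the unit of length. Let $\xi,\eta,\zeta$ be the radial, along-track, and normal coordinates of the chaser in the rotating frame of the target. Let $\boldsymbol X\in R^6$ consist of these coordinates and their rates. Then

$$\ddot\xi-2\dot\eta-3\xi=\tau_1+f_1,\qquad \ddot\eta+2\dot\xi=\tau_2+f_2,\qquad \ddot\zeta+\zeta=\tau_3+f_3 \tag{4}$$

The CW equations result from omitting $\boldsymbol f$. This term depends only on position and vanishes to second order at the target. Its along-track component is (cf. [13])

$$f_2=\eta\left(1-\|\boldsymbol r\|^{-3}\right)=3\xi\eta+\text{terms of third and higher order} \tag{5}$$

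Fix positive rational $t_f$, $T_{\max}$, $v_{\rm ex}$, a number $\delta\in(0,1/2]$, and any $\rho_0>0$ that is sufficiently small in terms of them. An instance of the class $\mathcal P_\delta$ has the dynamics of Eq. (4) and the following rational data, written in binary:

1) a scale $\rho\in(0,\rho_0]$ and an initial state with $\|\boldsymbol X(0)\|\le\rho$;

2) instants $0=t_0<t_1<\dots<t_{l+1}=t_f$, at least $\rho^\delta$ apart;

3) linear equations on each $\boldsymbol X(t_j)$, $1\le j\le l$.

The terminal condition is $\boldsymbol X(t_f)=0$, and it is given that $J^*<\rho$. There is no corridor or plume constraint.

By Gronwall's inequality there is a $C_0$, depending only on $t_f$, such that for both Eq. (4) and the CW equations

$$\|\boldsymbol X(0)\|\le\rho,\quad \int_0^{t_f}\|\boldsymbol\tau\|\,dt\le2\rho\quad\Longrightarrow\quad \|\boldsymbol X(t)\|\le C_0\rho\ \text{ on }[0,t_f] \tag{6}$$

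## III. Accuracy Threshold

### A. Accuracy Attainable in Polynomial Time

The first result records what the linearized model achieves. Its ingredients are classical.

**Proposition 1:** On $\mathcal P_\delta$, the value $J^*$ can be computed in polynomial time with an error of at most $C\rho^{2-\delta}$, where $C$ depends only on $t_f$ and $T_{\max}$.

*Proof:* Let $J_L$ be the infimum of $\int\|\boldsymbol\tau\|\,dt$ for the CW equations with the same equality constraints and no thrust limit. A solution of Eq. (4) is a CW trajectory with thrust $\boldsymbol\tau+\boldsymbol f$. Hence Eq. (6) gives $J_L\le J^*+O(\rho^2)$.

Conversely, take a feasible CW trajectory of cost at most $J_L+\rho^2\le2\rho$. Let $H_j=t_{j+1}-t_j$, and let $m_j$ be its cost on $[t_j,t_{j+1}]$. Cut this interval into equal pieces of length between $4\rho/T_{\max}$ and $8\rho/T_{\max}$, and replace the thrust by its mean on each piece. The cost does not increase, and the thrust becomes at most $T_{\max}/2$.

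Starting from the old $\boldsymbol X(t_j)$, the state reached at $t_{j+1}$ changes by $O(\rho m_j)$, because the CW transition matrix $\Phi$ is Lipschitz in time. Restore that state by adding to the position a cubic polynomial with zero value and slope at $t_j$. The additional thrust is $O(\rho m_j/H_j^2)=O(\rho)$, and its cost is $O(\rho m_j/H_j)$. Finally, subtract $\boldsymbol f=O(\rho^2)$ from the thrust. The result is feasible for the original problem, so $J^*\le J_L+O(\rho^{2-\delta})$.

It remains to compute $J_L$. It is the minimum of $\sum_j\|\boldsymbol X_{j+1}-\Phi(H_j)\boldsymbol X_j\|_j$ over node states that satisfy the linear constraints, where $\|\boldsymbol X\|_j$ is the infimal cost of steering $0$ to $\boldsymbol X$ in time $H_j$. This norm agrees with the Euclidean norm up to factors polynomial in $1/H_j$. Its dual norm is $\max_{0\le t\le H_j}\|[\,0\ \ I\,]\Phi^T(t)\boldsymbol\lambda\|$ [14].

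The entries of $\Phi$ are combinations of $1,t,\sin t,\cos t$. The dual norm can therefore be evaluated in time polynomial in the number of digits, by truncating Taylor series and maximizing a polynomial in one variable. The ellipsoid method [15] then evaluates $\|\cdot\|_j$ and minimizes the convex sum, over the bounded region given by Eq. (6), to within $\rho^2$ in polynomial time. ∎

### B. A Family of Hard Missions

The subset-sum problem is NP-complete [16]. Its data are positive integers $a_1,\dots,a_N$ with sum $A$, and an integer $B$ with $0<B<A$. With $\alpha_i=a_i/A$ and $\beta=B/A$, it asks whether $\sum\alpha_ip_i=\beta$ for some $\boldsymbol p\in\{0,1\}^N$.

Forcing binary values by the concave penalty $p_i(1-p_i)$ is a standard device in quadratic programming [17]. Here neither the objective nor the dynamics can be chosen, so the penalty has to be produced by the term $3\xi\eta$ in Eq. (5).

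It may be assumed that $t_f\le1$. Otherwise, carry out the construction on $[0,1]$ and require $\boldsymbol X(1)=0$, after which the chaser stays with the target at no cost. For a large integer $k$, set

$$h=A^{-k},\qquad \rho=h^{2\lceil2/\delta\rceil},\qquad \gamma=\rho^{3/2},\qquad w_i=\rho\alpha_i/30 \tag{7}$$

These numbers are rational, and $\rho^{1/2}\le\rho^\delta\le h^4$.

In the rest of this section, in Sec. IV, and in the appendices, *$O(x)$ denotes a quantity bounded in magnitude by $A^Cx$, where $C$ is independent of $k$ and of the subset-sum instance.* Because $A\ge2$ and $N\le A$, any quantity $O(h^{1/2})$ is smaller than a prescribed power of $1/A$ once $k$ is large. Only finitely many such requirements will arise, and $k$ is a fixed constant that meets them all.

Divide $[0,t_f]$ into $N$ stages of equal length, and define $L$ by $2L+3h=t_f/N$. Then $4h<t_f/(3N)\le L\le1/2$. Put

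$$c=1-\cos L,\qquad D=h\rho/15,\qquad D_i=2hw_i=\alpha_iD \tag{8}$$

The quantities $1/c$, $1/\sin L$, and $1/\alpha_i$ are $O(1)$.

The interior-point constraints act mainly on the linear function $\ell=\dot\eta+2\xi$. In the local time of stage $i$ there are three *windows* $W_m=[mL,\,mL+3h]$, separated by two *coasts*. The following values of $\ell$ are prescribed.

| Window | $t=mL$ | $mL+h$ | $mL+2h$ | $mL+3h$ |
|---|---|---|---|---|
| $m=0$ | $0$ | $-w_i$ | $w_i$ | $0$ |
| $m=1$ | $\gamma$ | $\gamma-3w_i$ | $\gamma+3w_i$ | $\gamma$ |
| $m=2$ | $0$ | $-3w_i$ | $3w_i$ | $0$ |

In addition, $\xi=\dot\xi=0$ is required at the end of each stage. The in-plane motion thus comes to rest on the V-bar axis, at a position $\eta=Y_i$ that is free for $0<i<N$. The chaser starts at rest on that axis, at a rational $Y_0$ satisfying

$$|Y_0-6cD(2\beta-1)|\le h^2\rho \tag{9}$$

and it must end at $\boldsymbol X(t_f)=0$. All the data can be computed in polynomial time.

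Between two consecutive constraint instants, let $s(t)=\pm1$ be the sign of the prescribed increment of $\ell$. Thus $s=1$ on the first coast of each stage and $s=-1$ on the second. Every feasible trajectory has

$$\int_0^{t_f}s\dot\ell\,dt=\sum_i(28w_i+2\gamma)=\tfrac{14}{15}\rho+2N\gamma=:J_0$$

Note that $J_0+\rho^2<\rho$. In terms of $\ell$, the in-plane part of Eq. (4) reads

$$\ddot\xi+\xi=2\ell+e,\qquad \dot\eta=\ell-2\xi \tag{10}$$

with $e=\tau_1+f_1$, together with $\dot\ell=\tau_2+f_2$. Multiply the last equation by $s$ and integrate. For every feasible trajectory whose relative position is $O(\rho)$, this gives

$$J=J_0+E-3\int_0^{t_f}s\,\xi\eta\,dt+O(\rho^3),\qquad E:=\int_0^{t_f}(\sigma-s\tau_2)\,dt\ge0 \tag{11}$$

The first lemma evaluates the integral in Eq. (11). Let $d_i$ be the integral of $\ell$ over the window $W_0$ of stage $i$.

**Lemma 1:** Let Eq. (10) hold with $\eta(0)=Y_0$, and let $\xi=\dot\xi=0$ at both ends of every stage. Suppose that $\int|e|\,dt=O(h^2\rho)$, that $\ell=O(\rho)$ on the windows, and that $\ell=O(h^2\rho)$ on the coasts. Then $\xi,\eta=O(h\rho)$ throughout, and

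$$Y_i-Y_{i-1}=-6cd_i+O(h^2\rho),\qquad \int_{\text{stage }i}s\,\xi\eta\,dt=4c(1+c)d_i^2+O(h^3\rho^2) \tag{12}$$

See Appendix A for the proof.

Define $\Gamma=48c(1+c)D^2$ and $J_1=J_0-\frac14\Gamma\sum\alpha_i^2$. Then $\Gamma\le\rho^2$ and $1/\Gamma=O(h^{-2}\rho^{-2})$. The cost and the stage displacements are normalized by

$$G=\frac{J-J_1}{\Gamma},\qquad \pi_i=\frac12-\frac{Y_i-Y_{i-1}}{12cD_i} \tag{13}$$

**Lemma 2:** Consider a feasible trajectory of the relaxed problem with $J\le J_0+\rho^2$. Let $p_i$ be the point of $[0,1]$ nearest to $(1+d_i/D_i)/2$. Then

$$G=\sum_i\alpha_i^2p_i(1-p_i)+\frac E\Gamma+O(h),\qquad \sum_i\alpha_ip_i=\beta+O(h),\qquad \pi_i=p_i+O(h) \tag{14}$$

*Proof:* Equations (6) and (11) give $E=O(\rho^2)$. Because $\tau_1^2\le\sigma^2-\tau_2^2\le2\sigma(\sigma-s\tau_2)$, the Cauchy–Schwarz inequality yields

$$\int_0^{t_f}|\tau_1|\,dt\le(2JE)^{1/2}=O(\rho^{3/2})$$

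Hence $\int|e|\,dt=O(h^2\rho)$.

Next, $s\dot\ell\ge-(\sigma-s\tau_2)-|f_2|$, so the negative part of $s\dot\ell$ has integral $O(\rho^2)$. Between consecutive constraint instants, $\ell$ therefore stays within $O(\rho^2)$ of the interval spanned by its two prescribed values. This verifies the hypotheses of Lemma 1. On $W_0$ it also gives $|d_i|\le2hw_i+O(h\rho^2)$, and so

$$d_i=D_i(2p_i-1)+O(h^2\rho),\qquad d_i^2=D_i^2\left[1-4p_i(1-p_i)\right]+O(h^3\rho^2)$$

Substitution into Eqs. (11) and (12) proves the first and third relations in Eq. (14). The condition $Y_N=0$ gives $Y_0=6c\sum d_i+O(h^2\rho)$, and comparison with Eq. (9) proves the second. ∎

**Lemma 3:** Let $\bar{\boldsymbol p}\in[0,1]^N$ satisfy $\sum\alpha_i\bar p_i=\beta$. Then the original problem has a feasible trajectory with $\|\boldsymbol\tau\|\le T_{\max}/2$, $J\le J_0+\rho^2$, and

$$G=\sum_i\alpha_i^2\bar p_i(1-\bar p_i)+O(h^{1/2}),\qquad \pi_i=\bar p_i+O(h^{1/2}) \tag{15}$$

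The trajectory is constructed in Appendix B. Lemmas 2 and 3 lead to the main result.

**Proposition 2:** Fix any positive rational $t_f$, $T_{\max}$, $v_{\rm ex}$ and any $\delta\in(0,1/2]$.

1) Computing $J^*$ to within $\rho^{2+\delta}$ on $\mathcal P_\delta$ is NP-hard.

2) Assume the exponential time hypothesis [18]. Then there is a $\kappa>0$ such that no algorithm computes $J^*$ on $\mathcal P_\delta$, to within a given $\varepsilon\le\rho^2$, in time $(\rho^2/\varepsilon)^\kappa$ times a polynomial in the input length.

*Proof:* The constraint instants are at least $h\ge\rho^\delta$ apart, and $|Y_0|\le\rho$. Lemma 3 with every $\bar p_i=\beta$ gives $J^*<\rho$. The mission therefore belongs to $\mathcal P_\delta$.

If the subset-sum instance has a solution, Lemma 3 gives a feasible trajectory with $G=O(h^{1/2})$, and hence $G\le1/(16A^2)$.

Suppose that it has none. A feasible trajectory with $J>J_0+\rho^2$ has $G\ge1$. For any other feasible trajectory, take $\boldsymbol p$ from Lemma 2, and let $\hat{\boldsymbol p}$ be a nearest binary vector. Because $|\sum\alpha_i\hat p_i-\beta|\ge1/A$, Eq. (14) implies

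$$\sum_i\alpha_i|p_i-\hat p_i|\ge\frac1{2A} \tag{16}$$

Moreover, $\alpha_i^2p_i(1-p_i)\ge\alpha_i|p_i-\hat p_i|/(2A)$. Thus $G\ge1/(4A^2)-O(h)\ge1/(8A^2)$.

The two cases are separated in $J^*$ by $\Gamma/(16A^2)\ge4h^3\rho^2$, and $J_1$ and $\Gamma$ can be computed to much finer precision in polynomial time. An approximation of $J^*$ to within $h^3\rho^2$ therefore decides the instance. Because $\rho^{2+\delta}\le h^3\rho^2$, part 1 follows.

The standard reduction of 3-SAT to subset sum makes $N$ and $\log A$ linear in the number of variables plus clauses. By the sparsification lemma [18], the hypothesis then excludes a running time of $A^{\kappa'}$ times a polynomial for subset sum, for some $\kappa'>0$. For $\varepsilon=h^3\rho^2$ one has $\rho^2/\varepsilon=A^{3k}$. Part 2 follows with $\kappa=\kappa'/(3k)$. ∎

Three remarks clarify the scope of this result.

a) If $\boldsymbol f$ is omitted, Eq. (11) and the construction in Appendix B show that the optimal cost of these missions is exactly $J_0$. All of the difficulty comes from the nonlinearity of gravity.

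b) Unless P = NP, no iteration with polynomial work per step produces costs that converge to $J^*$ at a geometric rate uniform over $\mathcal P_\delta$. This applies to the method of [3] and to its successors. It does not prevent such methods from converging quickly to a trajectory that is not globally optimal.

c) The reduction uses a growing number of interior points and exponentially small $\rho$, so the hardness is of the weak kind. Nothing is claimed about the two-point problem.

## IV. Size of Lossless Relaxations

One might hope to convexify gravity by introducing auxiliary variables, as is done for the thrust constraints. This possibility can be examined without any hypothesis on P and NP.

A set has a *semidefinite representation of size $S$* if it is a linear image of an affine section of the cone of positive semidefinite $S\times S$ matrices. Any projection of the feasible set of an SOCP problem has such a representation, of size linear in the number of its variables and constraint rows.

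Add the propellant limit $J\le J_0+\rho^2$ to a mission of Sec. III.B. Let $\mathcal Y$ be the set of vectors $(J,\boldsymbol Y)$ of its feasible trajectories, where $\boldsymbol Y=(Y_0,\dots,Y_N)$. A set $\mathcal R\supseteq\mathcal Y$ is called an *$\varepsilon$-lossless relaxation* if

$$\inf_{\mathcal R}\,(J+\boldsymbol v^T\boldsymbol Y)\ge\inf_{\mathcal Y}\,(J+\boldsymbol v^T\boldsymbol Y)-\varepsilon\qquad\text{whenever }\|\boldsymbol v\|_1\le\rho \tag{17}$$

Some variation of the objective is needed for a size bound to be meaningful, because the single inequality $J\ge J^*$ is lossless for $\boldsymbol v=0$.

Three published results will be used. The *psd rank* of a nonnegative matrix is the least $S$ for which its entries can be written as ${\rm tr}(P_iQ_j)$ with positive semidefinite $S\times S$ matrices. The *sos degree* of a nonnegative function on $\{0,1\}^m$ is the least $d$ for which it is a sum of squares of polynomials of degree at most $d/2$.

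1) For odd $m$, the function $\varphi(\boldsymbol x)=(\sum x_i-m/2)^2-1/4$ is nonnegative on $\{0,1\}^m$ and has sos degree at least $m+1$ (Grigoriev [19]; see Theorem 1.12 of [20]).

2) Let $\psi\ge0$ on $\{0,1\}^m$ have sos degree $d+2$. For $n\ge2m$, consider the matrix $\psi(\boldsymbol x_I)$, indexed by the $m$-element sets $I\subset\{1,\dots,n\}$ and by $\boldsymbol x\in\{0,1\}^n$. Its psd rank is at least $C_\psi(n/\log n)^{d/4}$, with $C_\psi>0$ (Lee et al. [20], Theorem 1.8).

3) Let a set have a semidefinite representation of size $S$. Take finitely many of its points and finitely many affine functions that are nonnegative on it. The matrix of values has psd rank at most $S$ ([21], Theorem 3.3).

**Proposition 3:** For fixed $t_f$, $T_{\max}$, $v_{\rm ex}$, and $\delta$, there is a sequence of missions in $\mathcal P_\delta$, indexed by $n$ and of description length polynomial in $n$, with the following property. With the propellant limit added, the least size of a semidefinite representation of a $\rho^{2+\delta}$-lossless relaxation grows faster than every power of $n$.

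*Proof:* Products of binary variables are first encoded in a subset-sum instance, in the spirit of [22]. Take $N=n^2$ binary variables $x_i$, $u_{ij}$, $u'_{ij}$, where $i<j$, with the equations

$$x_i+x_j+2u_{ij}+u'_{ij}=3$$

Each $\boldsymbol x\in\{0,1\}^n$ extends to exactly one solution $\boldsymbol p(\boldsymbol x)\in\{0,1\}^N$, and in it $u_{ij}=1-x_ix_j$. The left sides lie between 0 and 5. Multiplying the equations by consecutive powers of 6 and adding them therefore gives one subset-sum equation with the same binary solutions, and $\log A$ is at most a constant times $n^2$. Use the corresponding mission.

Fix an odd $m$, and let $n\ge2m$. For each $I$ there is an affine function $P_I$ on $R^N$ with $P_I(\boldsymbol p(\boldsymbol x))=\varphi(\boldsymbol x_I)$. The magnitudes of its coefficients, including the constant, sum to at most $4m^2\le4A$. Define

$$\Psi_I=16A^4G+P_I(\boldsymbol\pi)$$

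For a feasible trajectory, take $\boldsymbol p$ from Lemma 2, round it to $\hat{\boldsymbol p}$, and put $\vartheta=\|\boldsymbol p-\hat{\boldsymbol p}\|_\infty$. Equation (14) gives $16A^4G\ge8A^2\vartheta-O(h)$. If $\hat{\boldsymbol p}$ solves the subset-sum equation, then $P_I(\hat{\boldsymbol p})\ge0$, so $P_I(\boldsymbol p)\ge-4A\vartheta$. If it does not, Eq. (16) gives $\vartheta\ge1/(2A)$, so $P_I(\boldsymbol p)\ge-4A\ge-8A^2\vartheta$. In both cases $\Psi_I\ge-O(h)$ on $\mathcal Y$.

By Eq. (13), $\Psi_I$ equals $(16A^4/\Gamma)(J+\boldsymbol v^T\boldsymbol Y)$ plus a constant, where $\|\boldsymbol v\|_1=O(h\rho)\le\rho$. Let $\mathcal R$ be a $\rho^{2+\delta}$-lossless relaxation with a representation of size $S$. Because $\rho^{2+\delta}/\Gamma=O(h^2)$, Eq. (17) shows that $\Psi_I\ge-O(h)$ on $\mathcal R$ as well.

Map $\mathcal R$ into the space of $(G,\boldsymbol\pi)$. By Lemma 3, the image comes within $O(h^{1/2})$ of every point $(0,\boldsymbol p(\boldsymbol x))$. Adding a cube of that half-width gives a set $\mathcal R'$ that contains all these points. It has a representation of size at most $S+2N+3$, and $\Psi_I\ge-O(h^{1/2})\ge-1/A$ on it.

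The sums of squares of polynomials of degree at most $(m-1)/2$ on $\{0,1\}^m$ form a closed cone, because the mean of such a sum is the trace of its Gram matrix in an orthonormal basis. By result 1, there is thus an $e_m>0$ for which $\varphi+e_m$ still has sos degree at least $m+1$.

For large $n$ one has $1/A\le e_m$. The functions $\Psi_I+e_m$ are then nonnegative on $\mathcal R'$ and take the values $\varphi(\boldsymbol x_I)+e_m$ at the points $(0,\boldsymbol p(\boldsymbol x))$. Results 2 and 3 give

$$S+2n^2+3\ge C_m(n/\log n)^{(m-1)/4}$$

The missions do not depend on $m$, and $m$ is arbitrary. ∎

## V. Method of Global Solution

Proposition 2 indicates that reducing the linearization error by a given factor costs a power of that factor. This section shows that a power of that factor, counted in convex subproblems, is also sufficient. The setting is the relaxed problem of Eqs. (1–3), with the target on any Lipschitz path $\boldsymbol r_t(t)$.

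Let $\boldsymbol q=\boldsymbol r-\boldsymbol r_t$ when $b$ is affine, and let $\boldsymbol q=(\boldsymbol r-\boldsymbol r_t,z)$ when $b$ is exponential.

**Assumption 1:** The sets $K(t)$ are uniformly bounded, $K(0)=\{\boldsymbol y(0)\}$, and the constraints of the problem include the envelope

$$\|\boldsymbol q\|\le R,\qquad \|\dot{\boldsymbol q}\|\le UR \tag{18}$$

For $\|\boldsymbol q\|\le R$, the field $\boldsymbol g(t,\boldsymbol r)$ and its first two derivatives in $\boldsymbol r$ are continuous, and the second derivatives of $\boldsymbol g$ and $b$ have norm at most $M>0$.

Gravity harmonics are thus allowed. Put $\omega=MR^2$.

An *arc* is a Lipschitz function $\boldsymbol y$, on $[0,t_f]$ or a stated subinterval, that satisfies $\dot{\boldsymbol r}=\boldsymbol V$, $\dot z\le0$, $\boldsymbol y(t)\in K(t)$, and Eq. (18). The arcs form a convex set, on which $J=-v_{\rm ex}z(t_f)$ is linear and nonnegative. Each arc solves Eq. (1) with $\boldsymbol\tau=\dot{\boldsymbol V}-\boldsymbol g$ and $\sigma=-v_{\rm ex}\dot z$. It is feasible exactly when

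$$F:=\max\{\|\boldsymbol\tau\|-\sigma,\ \ \sigma-b(z),\ \ \boldsymbol 1_n^T\boldsymbol\tau-\sigma\cos\theta\}\le0$$

almost everywhere. The last entry is omitted where the plume constraint is not imposed.

For $\|\bar{\boldsymbol q}\|\le R$, let $F_{\bar q}$ be obtained from $F$ by replacing $\boldsymbol g$ and $b$ with their first-order expansions about $\boldsymbol q=\bar{\boldsymbol q}$. It is convex in $(\boldsymbol y,\dot{\boldsymbol y})$, and

$$|F-F_{\bar q}|\le\tfrac12M\|\boldsymbol q-\bar{\boldsymbol q}\|^2 \tag{19}$$

A *subproblem* minimizes a linear function of the state at one instant, or detects infeasibility, over the arcs that satisfy an upper bound on some $F_{\bar q}$ and linear constraints at their ends. Like the subproblems of [3], it is a convex optimal control problem with linear time-varying dynamics, and it is conic when the sets $K(t)$ are. Its admissible arcs are uniformly bounded and uniformly Lipschitz, and by convexity they form a closed set under uniform convergence. The minimum is therefore attained whenever the subproblem is feasible.

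**Assumption 2:** An arc $\boldsymbol y^s$ is known on which $F\le-\mu$, where $\mu\ge8\omega$.

The margin concerns only the thrust constraints. The sets $K(t)$ may have empty interior and may be active on any set of times. Define

$$\Delta=2\omega J(\boldsymbol y^s)/\mu \tag{20}$$

**Lemma 4:** Under Assumption 1, let $\boldsymbol y=(1-\lambda)\hat{\boldsymbol y}+\sum\lambda_i\boldsymbol y^i$, where $\lambda_i\ge0$, $\sum\lambda_i=\lambda\le1$, and each of the curves is an arc between finitely many jumps. Then, almost everywhere,

$$F(\boldsymbol y)\le(1-\lambda)F(\hat{\boldsymbol y})+\sum_i\lambda_iF(\boldsymbol y^i)+4\lambda\omega \tag{21}$$

If Assumption 2 also holds, an arc with $F\le\nu$, where $0<\nu\le\omega$, can be made feasible at an additional cost of at most $\Delta\nu/\omega$.

*Proof:* At a given time, expand about the value $\hat{\boldsymbol q}$ on $\hat{\boldsymbol y}$. One has $\|\boldsymbol q^i-\hat{\boldsymbol q}\|\le2R$ and $\|\boldsymbol q-\hat{\boldsymbol q}\|\le2\lambda R$. Convexity of $F_{\hat q}$ and Eq. (19) give Eq. (21), with the error term $2\lambda\omega+2\lambda^2\omega\le4\lambda\omega$.

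For the second statement, mix the arc with $\boldsymbol y^s$, giving the latter the weight $\lambda=2\nu/\mu$. Then $F\le\nu-\lambda(\mu-4\omega)\le0$, and the cost rises by at most $\lambda J(\boldsymbol y^s)=\Delta\nu/\omega$. ∎

The search uses dynamic programming, as in [9,11]. However, the set of states that can occur at a given time may be extremely thin in some directions, so a Cartesian grid is unsuitable. The grid is instead adapted to that set by one pass of the barycentric-spanner construction of [23].

**Lemma 5:** Let $Z\subset R^7$ be compact. With 14 linear optimizations over $Z$, one can find $\boldsymbol e_1,\dots,\boldsymbol e_d\in Z$, $d\le7$, such that every point of $Z$ is a linear combination of them with coefficients in $[-64,64]$.

*Proof:* Start with the standard basis. At step $i=1,\dots,7$, maximize over $Z$ the magnitude of the $i$th coordinate in the current basis. If the maximum is zero, leave the basis unchanged. Otherwise, replace the $i$th basis vector by a maximizer, whose old coordinates are denoted by $v_j$.

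A point of $Z$ with old coordinates $x_j$ has new coordinates $x_i'=x_i/v_i\in[-1,1]$ and $x_j'=x_j-x_i'v_j$ for $j\ne i$. The maximizer itself lies in $Z$. Hence the bound on each earlier coordinate at most doubles, and a coordinate that vanishes on $Z$ continues to vanish. The inserted vectors have the required property, because $2^6=64$. ∎

Given a budget $\bar J$ and a tolerance $\nu\in(0,\omega]$, put

$$Q=\omega/\nu,\qquad m=\left\lceil4(1+Ut_f)\sqrt Q\,\right\rceil,\qquad \chi=\frac1{70mQ},\qquad s_j=\frac{jt_f}m$$

Include the condition $J\le\bar J$ in $K(t_f)$, and proceed as follows.

1) Let $\mathcal S$ be the set of arcs with $F_0\le\omega/2$. If it is empty, report failure. Otherwise, choose $\boldsymbol y^0\in\mathcal S$.

2) For $j=0,\dots,m$, apply Lemma 5 to $\{\boldsymbol y(s_j)-\boldsymbol y^0(s_j):\boldsymbol y\in\mathcal S\}$. This gives arcs $\boldsymbol y^{ji}\in\mathcal S$ and vectors $\boldsymbol e_{ji}=\boldsymbol y^{ji}(s_j)-\boldsymbol y^0(s_j)$.

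3) Cover the coefficient box $[-64,64]^d$ by a grid of cubes of side $\chi$. Their images under $\boldsymbol x\mapsto\boldsymbol y^0(s_j)+\sum_ix_i\boldsymbol e_{ji}$ are the *cells* at $s_j$. For a cell $C$, let $\bar{\boldsymbol q}(C)$ be the value of $\boldsymbol q$ at its center, projected onto the ball of radius $R$.

4) Join a cell $C$ at $s_{j-1}$ to a cell $C'$ at $s_j$ if some arc on $[s_{j-1},s_j]$ leads from $C$ to $C'$ with $F_{\bar q(C)}\le\nu/4$.

5) Report success if a chain of joined cells leads from $s_0$ to $s_m$, and failure otherwise.

Step 4 dominates the count. The number of subproblems is at most an absolute constant times $m\chi^{-14}$, and hence at most an absolute constant times $(1+Ut_f)^{15}Q^{21.5}$.

**Lemma 6:** Under Assumption 1, failure implies that no feasible trajectory has $J\le\bar J$. Success yields an arc with $J\le\bar J$ and $F\le\nu$, without further subproblems.

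*Proof:* By Eq. (19), $\mathcal S$ contains every feasible trajectory within the budget, and $F\le\omega$ on $\mathcal S$. The $\boldsymbol q$-part of each $\boldsymbol e_{ji}$ has norm at most $2R$. An arc on $[s_{j-1},s_j]$ that starts in $C$ therefore satisfies

$$\|\boldsymbol q-\bar{\boldsymbol q}(C)\|\le(7\chi+Ut_f/m)R\le R/(2\sqrt Q)$$

On such an arc, $|F-F_{\bar q(C)}|\le\nu/8$. The cells visited by a feasible trajectory within the budget thus form a chain, which proves the first statement.

Given a chain, concatenate the arcs found in step 4. The resulting curve $\hat{\boldsymbol y}$ has $F\le\nu/2$. Its two one-sided values at an interior node $s_j$ lie in the same cell, so its jump there is $\sum_ix_{ji}\boldsymbol e_{ji}$ with $|x_{ji}|\le\chi$.

These jumps are canceled by averaging with curves that jump the opposite way. If $x_{ji}\ge0$, let $\tilde{\boldsymbol y}^{ji}$ follow $\boldsymbol y^{ji}$ before $s_j$ and $\boldsymbol y^0$ afterward. If $x_{ji}<0$, use the reverse order. The only jump of $|x_{ji}|\tilde{\boldsymbol y}^{ji}$ is then $-x_{ji}\boldsymbol e_{ji}$, at $s_j$. Therefore

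$$\boldsymbol y=\frac{\hat{\boldsymbol y}+\sum_{j,i}|x_{ji}|\,\tilde{\boldsymbol y}^{ji}}{1+\sum_{j,i}|x_{ji}|}$$

is continuous. By convexity it is an arc, and it meets the budget. The curves $\tilde{\boldsymbol y}^{ji}$ have total weight $\lambda\le7m\chi=1/(10Q)$. Equation (21) gives $F\le\nu/2+5\lambda\omega\le\nu$. ∎

**Proposition 4:** Let Assumptions 1 and 2 hold for the relaxed problem.

1) One subproblem yields a lower bound on $J^*$ and an exactly feasible trajectory whose cost exceeds that bound by at most $\Delta$.

2) For $0<\varepsilon\le\Delta$, the same is achieved with $\varepsilon$ in place of $\Delta$ by at most $C(1+Ut_f)^{15}(\Delta/\varepsilon)^{22}$ subproblems, where $C$ is an absolute constant.

*Proof:* Minimize $J$ over the arcs with $F_0\le\omega/2$. The minimum $J_-$ is at most $J^*$, and the minimizer has $F\le\omega$. Lemma 4 turns it into a feasible trajectory of cost at most $J_-+\Delta$. This proves part 1.

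For part 2, take $\nu=\omega\varepsilon/(2\Delta)$, so that $Q=2\Delta/\varepsilon$. Bisect the interval $[J_-,J_-+\Delta]$, using the midpoint as the budget. Keep the upper half after a failure and the lower half after a success. By Lemma 6, the left endpoint is always a lower bound on $J^*$, and an arc with $F\le\nu$ is always known whose cost is at most the right endpoint.

After $\lceil\log_2Q\rceil$ steps, the interval has length at most $\varepsilon/2$. Lemma 4 makes the arc feasible at an additional cost of at most $\varepsilon/2$. The count follows because $Q^{21.5}\lceil\log_2Q\rceil$ is at most a constant times $Q^{22}$. ∎

The hard missions of Sec. III.B satisfy both assumptions with fixed constants when $b$ is affine. By Eq. (6), imposing $J\le\rho$ and the envelope with $R=C_0\rho$ and $U=2$ does not change $J^*$. For $\boldsymbol y^s$, take a trajectory from Lemma 3 and increase $\sigma$ by $\mu=\rho/(30t_f)$. Then $\Delta$ is at most a fixed multiple of $\rho^2$, and Proposition 4 needs a number of subproblems polynomial in $\rho^2/\varepsilon$. This is the ratio that appears in the lower bound of Proposition 2.

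The two bounds use different units of work. Proposition 2 counts bit operations, whereas Proposition 4 counts continuous-time convex subproblems that are solved exactly. The exponent 22 has not been optimized, and part 2 is not proposed as a flight algorithm.

## VI. Conclusions

The weakness of the gravitational nonlinearity near a target does not make the fuel-optimal RPO problem tractable. For a circular target orbit, any fixed flight time, and linear interior-point constraints at least $\rho^\delta$ apart, the linearized model gives the optimal cost to order $\rho^{2-\delta}$ in polynomial time, and order $\rho^{2+\delta}$ is NP-hard. Conic relaxations that attain the latter accuracy under small changes of the objective can require superpolynomial size.

A certificate can nevertheless be guaranteed. Given an envelope and a thrust margin, one convex subproblem provides a feasible trajectory of the relaxed problem with an explicit optimality gap. Reducing that gap by any factor takes a number of subproblems polynomial in the factor. The complexity of the problem with a bounded number of interior points remains open.

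## Appendix A: Proof of Lemma 1

Work in the local time of stage $i$. Let $d^{(m)}=\int_{W_m}\ell\,dt=O(h\rho)$, and write $d=d^{(0)}=d_i$. Variation of constants gives

$$\xi(t)=\int_0^t\sin(t-u)\,(2\ell+e)\,du=2\sum_{m=0}^2d^{(m)}\sin\big(\max\{t-mL,0\}\big)+O(h^2\rho) \tag{A1}$$

This also holds for $t$ inside a window, where both the true contribution of that window and the corresponding term of the sum are $O(h^2\rho)$.

The conditions $\xi=\dot\xi=0$ at the end of the stage say that $2\ell+e$ is orthogonal to $\sin(t-L)$ and $\cos(t-L)$. Hence

$$(d^{(2)}-d)\sin L=O(h^2\rho),\qquad d^{(1)}+(d+d^{(2)})\cos L=O(h^2\rho)$$

The equalities in the rest of this paragraph hold up to $O(h^2\rho)$. One has $d^{(2)}=d$ and $d^{(1)}=-2d\cos L$. By Eq. (A1), $\xi=2d\sin t$ on $[0,L]$, $\xi=2d\sin(2L-t)$ on $[L,2L]$, and $\xi=0$ afterward. Over the stage, $\int\ell\,dt=2cd$ and $\int\xi\,dt=4cd$. The equation $\dot\eta=\ell-2\xi$ then gives $Y_i-Y_{i-1}=-6cd$.

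Furthermore, $\int|\dot\eta|\,dt=O(h\rho)$ on each stage, and $Y_0=O(h\rho)$. Summation over the stages shows that $\eta=O(h\rho)$ throughout.

Integrate $\dot\eta$ forward from the start of the stage for $u$ in the first coast, and backward from its end for $2L-u$ in the second coast. Up to $O(h^2\rho)$,

$$\eta(u)=Y_{i-1}+d-4d(1-\cos u),\qquad \eta(2L-u)=Y_{i-1}-6cd-d+4d(1-\cos u)$$

Intervals of length $O(h)$ contribute only $O(h^3\rho^2)$ to the integral of $s\xi\eta$. Because $s$ has opposite signs on the two coasts, $Y_{i-1}$ cancels, and

$$\int_{\text{stage }i}s\,\xi\eta\,dt=\int_0^L2d\sin u\,\big[(2+6c)d-8d(1-\cos u)\big]\,du+O(h^3\rho^2)$$

The integrals of $\sin u$ and $\sin u\,(1-\cos u)$ over $[0,L]$ are $c$ and $c^2/2$. The main term is therefore $2d^2[(2+6c)c-4c^2]=4c(1+c)d^2$. ∎

## Appendix B: Proof of Lemma 3

The function $\ell$ is constructed first. On the coasts, let it be linear. For the windows, use the transition functions

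$$\phi(x)=\min\{x/h,\ 1-h(1-x)\},\qquad \tilde\phi(x)=1-\phi(1-x),\qquad 0\le x\le1$$

Both increase from 0 to 1 with slopes in $[h,1/h]$. Their integrals are $1-O(h)$ and $O(h)$, respectively.

In a window, let $\ell^+$ interpolate the prescribed values by a rescaled $\phi$ where they rise and by a rescaled $\tilde\phi$ where they fall. Let $\ell^-$ use the opposite choices. On $W_m$ in stage $i$, set

$$\ell=\tfrac12(1+u_m)\ell^++\tfrac12(1-u_m)\ell^-,\qquad |u_m|\le1$$

For every such choice, $\ell$ takes the prescribed values, and

$$\gamma\le s\dot\ell\le\rho/h^2 \tag{B1}$$

almost everywhere. The three window integrals are $D_iu_0$, $3D_iu_1$, and $3D_iu_2$, up to $O(h^2\rho)$.

Put $\zeta=0$, and define $\xi$ and $\eta$ by Eq. (10) with $e=0$ and the given initial state. A stage that begins with $\xi=\dot\xi=0$ also ends so exactly when $\ell$ is orthogonal to $\sin(t-L)$ and $\cos(t-L)$. After division by $D_i\sin L$ and $D_i$, respectively, these conditions become

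$$3u_2-u_0=O(h),\qquad 3u_1+(u_0+3u_2)\cos L=O(h)$$

The right sides are affine functions of $(u_0,u_1,u_2)$ with coefficients $O(h)$. For each $u_0\in[-1,1]$ there is consequently a unique solution. It is affine in $u_0$ and satisfies

$$u_2=\tfrac13u_0+O(h),\qquad u_1=-\tfrac23u_0\cos L+O(h)$$

Both values lie in $[-1,1]$.

In stage $i$, choose $u_0=(1-\sqrt h)(2\bar p_i-1)+\sqrt h\,v$, with one parameter $v\in[-1,1]$ common to all stages. Lemma 1 and Eq. (9) give

$$\eta(t_f)=6cD\big[\sqrt h\,(2\beta-1-v)+O(h)\big]$$

Because $|2\beta-1|\le1-2/A$, this continuous function of $v$ changes sign on $[-1,1]$. Choose $v$ so that $\eta(t_f)=0$. All interior-point and terminal conditions now hold exactly.

Equation (4) holds exactly with $\boldsymbol\tau=(0,\dot\ell,0)-\boldsymbol f$. Put $\sigma=\|\boldsymbol\tau\|$. Lemma 1 gives $\xi,\eta=O(h\rho)$, so $\boldsymbol f=O(\rho^2)$. By Eq. (B1), $\sigma\le T_{\max}/2$ and $s\tau_2\ge\gamma/2$. The trajectory is therefore feasible for the original problem, and

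$$\sigma-s\tau_2\le\frac{\tau_1^2+\tau_3^2}{2s\tau_2}=O(\rho^{5/2})$$

Thus $E=O(h^4\rho^2)$, and Eq. (11) gives $J=J_0+O(h^2\rho^2)\le J_0+\rho^2$. Lemma 2 now applies, with $E/\Gamma=O(h^2)$ and $p_i=\bar p_i+O(h^{1/2})$. This proves Eq. (15). ∎

## References

[1] Açıkmeşe, B., and Ploen, S. R., "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

[2] Açıkmeşe, B., and Blackmore, L., "Lossless Convexification of a Class of Optimal Control Problems with Non-Convex Control Constraints," *Automatica*, Vol. 47, No. 2, 2011, pp. 341–347.

[3] Lu, P., and Liu, X., "Autonomous Trajectory Planning for Rendezvous and Proximity Operations by Conic Optimization," *Journal of Guidance, Control, and Dynamics*, Vol. 36, No. 2, 2013. doi:10.2514/1.58436

[4] Clohessy, W. H., and Wiltshire, R. S., "Terminal Guidance System for Satellite Rendezvous," *Journal of the Aerospace Sciences*, Vol. 27, No. 9, 1960.

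[5] Mao, Y., Szmuk, M., Xu, X., and Açıkmeşe, B., "Successive Convexification: A Superlinearly Convergent Algorithm for Non-Convex Optimal Control Problems," arXiv:1804.06539, 2018.

[6] Bonalli, R., Lew, T., and Pavone, M., "Analysis of Theoretical and Numerical Properties of Sequential Convex Programming for Continuous-Time Optimal Control," arXiv:2009.05038, 2020.

[7] Wang, Z., "Online Modeling and Sequential Convex Programming for Lunar Landing Trajectory Optimization," arXiv:2607.02750, 2026.

[8] Malyuta, D., Reynolds, T. P., Szmuk, M., Lew, T., Bonalli, R., Pavone, M., and Açıkmeşe, B., "Convex Optimization for Trajectory Generation," arXiv:2106.09125, 2021.

[9] Donald, B., Xavier, P., Canny, J., and Reif, J., "Kinodynamic Motion Planning," *Journal of the ACM*, Vol. 40, No. 5, 1993, pp. 1048–1066.

[10] Houska, B., and Chachuat, B., "Global Optimization in Hilbert Space," *Mathematical Programming*, Vol. 173, 2019.

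[11] Zhang, Z., Guo, X., Wu, D., Baoyin, H., Li, J., and Topputo, F., "Global Optimality in Multi-Flyby Asteroid Trajectory Optimization: Theory and Application Techniques," arXiv:2508.02904, 2025.

[12] Canny, J., and Reif, J., "New Lower Bound Techniques for Robot Motion Planning Problems," *28th Annual Symposium on Foundations of Computer Science*, 1987.

[13] London, H. S., "Second Approximation to the Solution of the Rendezvous Equations," *AIAA Journal*, Vol. 1, No. 7, 1963.

[14] Neustadt, L. W., "Optimization, a Moment Problem, and Nonlinear Programming," *SIAM Journal on Control*, Vol. 2, No. 1, 1964, pp. 33–53.

[15] Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988, Chap. 4.

[16] Karp, R. M., "Reducibility Among Combinatorial Problems," *Complexity of Computer Computations*, Plenum, New York, 1972, pp. 85–103.

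[17] Sahni, S., "Computationally Related Problems," *SIAM Journal on Computing*, Vol. 3, No. 4, 1974, pp. 262–279.

[18] Impagliazzo, R., Paturi, R., and Zane, F., "Which Problems Have Strongly Exponential Complexity?," *Journal of Computer and System Sciences*, Vol. 63, No. 4, 2001, pp. 512–530.

[19] Grigoriev, D., "Complexity of Positivstellensatz Proofs for the Knapsack," *Computational Complexity*, Vol. 10, No. 2, 2001, pp. 139–154.

[20] Lee, J. R., Raghavendra, P., and Steurer, D., "Lower Bounds on the Size of Semidefinite Programming Relaxations," *47th ACM Symposium on Theory of Computing*, 2015; theorem numbers refer to arXiv:1411.6317.

[21] Fawzi, H., Gouveia, J., Parrilo, P. A., Robinson, R. Z., and Thomas, R. R., "Positive Semidefinite Rank," *Mathematical Programming*, Vol. 153, 2015; theorem numbers refer to arXiv:1407.4095.

[22] Pokutta, S., and Van Vyve, M., "A Note on the Extension Complexity of the Knapsack Polytope," *Operations Research Letters*, Vol. 41, No. 4, 2013.

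[23] Awerbuch, B., and Kleinberg, R., "Online Linear Optimization and Adaptive Routing," *Journal of Computer and System Sciences*, Vol. 74, No. 1, 2008, pp. 97–114.
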